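# Stopping Refund Hunters Without Learning Who Ate the Lunch

Claude

*Autonomous unpublished manuscript*

## Abstract

When a delivery is reported missing, the platform cannot tell whether the driver kept it, the customer lied, or a passer-by took it. Yu, Agarwal, and Ma (2026) show that belief propagation identifies dishonest users who cheat independently at fixed rates. We study users who collude, adapt, and choose whom to accuse. The platform knows the natural loss rate $\gamma\le 1/4$ and may *guard* any order, which prevents theft but burdens both parties. It wants at most an $\varepsilon$ fraction of orders to be stolen, and at most an $\eta$ fraction to be guarded orders between two honest users.

Under random dispatch, with a constant fraction of users dishonest, no monotone rule based on one trust score per user meets small targets, however long the history. The targets can nevertheless be met, and $\Theta\big((\gamma+\varepsilon)/(\varepsilon^2\eta)\big)$ orders per customer are necessary and sufficient. The upper bound holds for every dispatch and every coalition size, and uses exponential time. A polynomial-time algorithm needs a further factor $O(1/\eta)$ of orders. The lower bound assumes small targets, $\Omega(1/\eta)$ drivers, and a coalition that can recruit over time. For a coalition fixed in advance it holds up to a logarithmic factor, with $\varepsilon$ logarithmically smaller.

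## 1 Introduction

A report of a missing meal implicates two people and proves nothing about either. Yu, Agarwal, and Ma [2026] model this problem for delivery platforms and propose a belief propagation (BP) algorithm that scores every customer and driver. In their model, a strategic agent cheats on each order with a fixed probability, whoever is on the other side. They prove that the false positive rate of BP then falls exponentially in the number of orders per agent.

Refund hunters who know they are being scored need not behave this way. They have at least two better options.

- *Framing.* Customers can direct their false reports at a chosen group of drivers. The resulting data can be exactly what the platform would see if those drivers were stealing from those customers.
- *Hiding in the noise.* An agent can cheat rarely, or stop when suspicion rises, so a quiet record does not establish honesty.

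The platform also never observes its own false positives: wrongly restricting an honest user produces no signal. It is therefore unclear whether fraud and harm to honest users can both be made small. We show that they can, and determine how much history it takes.

### 1.1 Our Results

**Model.** There are $n$ customers, $m\le n$ drivers, and $N=nT$ orders. Each order is lost to natural causes with a known probability $\gamma\le1/4$. An unknown coalition may cause further reports on any order involving one of its members. The platform may *guard* an order, which prevents theft and yields no information. Deactivating an agent corresponds to guarding all of that agent's orders.

*Fraud* is the number of thefts. *Friction* is the number of guarded orders between two straightforward agents. A platform with ground truth could make both zero. We ask for expected fraud at most $\varepsilon N$ and expected friction at most $\eta N$.

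**Main Results.** The table assumes uniformly random dispatch, a coalition holding at most a fixed fraction $\phi$ of each side, and small $\varepsilon,\eta$.

| Setting | Orders per customer $T$ | Result |
|---|---|---|
| Drivers known to be straightforward | $O\big(\frac{\gamma+\varepsilon}{\varepsilon^2}\log\frac1\eta\big)$ suffice | Proposition 1 |
| Monotone rules using one score per agent | no $T$ suffices | Theorem 1 |
| Arbitrary policies | $\Theta\big(\frac{\gamma+\varepsilon}{\varepsilon^2\eta}\big)$ | Theorems 2 and 3 |
| Polynomial time | $O\big(\frac{\gamma+\varepsilon}{\varepsilon^2\eta^2}\big)$ suffice | Theorem 4 |

The lower bound in the third row needs $\Omega(1/\eta)$ drivers and lets the coalition recruit over time. For a fixed coalition it loses a factor $\ell=\log(n/(\eta m))$ and needs $\varepsilon=O(1/\ell)$. The upper bounds in the last two rows need neither random dispatch nor an honest majority.

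Three conclusions follow. First, scoring agents fails against collusion, whether the scores come from BP or from anywhere else. Second, the platform can stop fraud without attributing it, by learning which *pairs* contain a strategic agent. Third, uncertainty about the guilty side has an exponential cost. At a fixed fraud target, friction falls exponentially in $T$ when drivers are trusted, but only as $1/T$ when they are not. Long driver histories do not change this.

### 1.2 Related Work

**Fraud detection on platforms.** We take the two-sided reporting model from Yu et al. [2026] and remove their assumptions on how strategic agents behave. He and Loh [2026] use graph structure to detect organized platform abuse. Alon, Mossel, and Pemantle [2020] study identification of corrupt agents when honest neighbors report types correctly. In our model an honest agent does not learn the partner's type.

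**Manipulation-resistant reputation.** Resnick and Sami [2007] limit the damage that fake raters can do. The closest work is Christiano [2016], who also filters pairwise interactions in the presence of an arbitrary coalition. Under conditions such as symmetric payoffs, his polynomial-time protocol gives the honest users a total payoff within $O(n^{1/3}N^{2/3})$ of what they would earn by dealing only with each other. He also proves an $\Omega(\sqrt{nN})$ lower bound.

That guarantee is a net one. Gains from quiet dishonest partners can offset refused interactions between honest users, and losses between two dishonest users are not counted. It therefore does not make fraud and friction separately small, which is our objective.

**Learning with limited feedback.** In apple tasting [Helmbold et al., 2000], one action reveals the true label. Here no action does. Goel et al. [2023] and Montasser [2026] bound prediction errors together with abstentions on clean inputs, when those inputs are i.i.d. and labels are observed. Our first algorithm builds on importance-weighted exponential weights [Auer et al., 2002], and regret exponents of $2/3$ are familiar from partial monitoring [Bartók et al., 2014].

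**Other tools.** Our second algorithm uses the semidefinite approach to predicting pairs [Hazan et al., 2012; Christiano, 2014]. Its potential is the trace of a matrix inverse, as in Batson et al. [2012] and Allen-Zhu et al. [2015]. The coalition in our lower bound acts so that the public record has a prescribed law, in the spirit of the insider of Kyle [1985] and Back [1992].

## 2 Preliminaries

**Model.** There are $n$ customers and $m\le n$ drivers. The strategic agents form a *coalition*, which sees the entire past and knows the platform's policy. Orders $t=1,\dots,N$ proceed as follows.

1. The coalition may recruit more agents. An order with customer $i_t$ and driver $j_t$ then arrives.
2. The platform decides whether to guard it. If it does, there is no theft and nothing more is observed.
3. Otherwise the order is lost naturally ($\nu_t=1$) with probability $\gamma\in[0,1/4]$, independently of everything so far. A natural loss is always reported.
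4. If $\nu_t=0$ and $i_t$ or $j_t$ is in the coalition, the coalition may cause a report. We call this a *theft*.

The platform knows $\gamma$. It observes the pair and, on unguarded orders, the report indicator $r_t$. Guarding is an idealization of a verified handoff, or of declining that particular match.

Let $B$ be the final coalition. An order *meets* a set $S$ of agents if at least one of its parties is in $S$, and *avoids* $S$ otherwise. We write

- $F$ for the number of thefts (the *fraud*);
- $W$ for the number of guarded orders that avoid $B$ (the *friction*);
- $N_B$ for the number of orders that meet $B$.

A coalition is *static* if it recruits only before the first order. It is *$\phi$-bounded* if it never holds more than a fraction $\phi$ of either side.

In the *random market*, each pair $(i_t,j_t)$ is uniform and independent of the past, and $T=N/n$. Our lower bounds hold in the random market. In Theorems 2 and 4 the coalition may choose the pairs adaptively.

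**Score Policies.** A *score policy* assigns a real score to every customer before each order is drawn, using the history and randomness in any way. For each driver, the set of customers whose order with that driver would be guarded must be upward closed in the score. This covers deactivation, reversible suspension, and every monotone combination of customer and driver scores, including naïve and BP scores.

When one side is trusted, a standard sequential test works well.

**Proposition 1.** *Consider the random market with all drivers straightforward, and let $\varepsilon,\eta\in(0,1/4]$. If $T\varepsilon^2\ge16(\gamma+\varepsilon)(1+\log(1/\eta))$, then a score policy achieves $\mathbb E F\le\varepsilon N$ and $\mathbb E W\le\eta N$.*

The next example shows what changes when neither side is trusted.

**Example 1.** Take disjoint customer groups $I,I'$ and disjoint driver groups $J,J'$. Suppose that every unguarded order in $I\times J$ or $I'\times J'$ is reported, and that all other orders are reported at the natural rate. This record arises if the coalition is $I\cup J'$, and it arises equally if the coalition is $I'\cup J$.

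No amount of data reveals who ate the lunch. The right action is nevertheless clear: guard exactly $I\times J$ and $I'\times J'$. A score policy cannot express this choice.

**Theorem 1 (Scores fail).** *Let $\phi\in(0,1/2]$ and $m\ge1/\phi$. In the random market, every score policy has $\mathbb E[F+W]\ge\phi^2N/8$ against some static $\phi$-bounded coalition.*

Both results are proved in Appendix A.2.

## 3 An Optimal Guarding Algorithm

Fix $\varepsilon,\eta\in(0,1/4]$ and set
$$
\theta=\frac{\varepsilon}{4(\gamma+\varepsilon)},\qquad \kappa=\theta\eta .
$$
We will often use $\theta\le1/4$, $\kappa\le1/16$ and $\gamma\theta\le\varepsilon/4$.

Algorithm 1 keeps a probability distribution over candidate coalitions. It guards an order only if nearly all the mass is on candidates that the order meets.

> **Algorithm 1**
>
> **Input:** $\gamma,\varepsilon,\eta$, and a distribution $\pi_1=\pi$ that gives positive mass to every set of agents. Put $\gamma'=\gamma/(1-\gamma-\theta)$.
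>
> For each order $t$:
>
> 1. Let $p_t$ be the $\pi_t$-mass of the sets that the order avoids. Guard the order if and only if $p_t<\eta$.
> 2. Set $g_t=1-2\kappa\varepsilon$ if it is guarded, $g_t=1+\kappa$ if it is reported, and $g_t=1-\kappa\gamma'$ otherwise.
> 3. Obtain $\pi_{t+1}$ by multiplying the mass of each set that the order meets by $g_t$, and the mass of each other set by $f_t=1+(1-g_t)(1-p_t)/p_t$.

The total mass stays equal to one. It stays positive on every set because $f_t\ge1-\theta$.

The update resembles Bayes' rule, with two differences. A report counts more heavily against a pair that is already suspect, since $f_t$ depends on $1/p_t$. Also, a guarded order moves mass toward the pair's innocence, although nothing was observed. This second feature is what controls false positives that the platform never sees.

### 3.1 Guarantee of the Algorithm

**Theorem 2 (Upper bound).** *For every order sequence, every coalition strategy and every $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
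$$
\frac F\varepsilon+\frac W\eta\;\le\;6N_B+\frac{8(\gamma+\varepsilon)}{\eta\varepsilon^2}\Big(2\log\frac1{\pi(B)}+\log\frac1\delta\Big).
$$
*The same inequality holds between expectations, without the $\delta$ term.*

The proof is in Appendix A.3. Each theft and each wrongly guarded order raises the mass of the true coalition, and that mass cannot exceed one.

The uniform prior gives $\log(1/\pi(B))\le2n\log2$ for every $B$. For coalitions of size at most $k$, the prior $\pi(S)\propto(k/(n+m))^{|S|}$ gives $\log(1/\pi(B))\le k\log(e(n+m)/k)$. The bound then depends on the market size only through this logarithm. The proof never uses that an order has exactly two parties, so it also covers strategic merchants.

### 3.2 A Matching Lower Bound

**Theorem 3 (Lower bound).** *For each $\phi\in(0,1/2]$ there is $c=c(\phi)>0$ with the following property. Consider the random market with $\varepsilon,\eta\in(0,c]$ and $n\ge m\ge1/(c\eta)$.*

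*(a) If $T\eta\varepsilon^2\le c(\gamma+\varepsilon)$, there is a randomized $\phi$-bounded coalition strategy against which every policy has*
$$
\mathbb E\Big[\frac F\varepsilon+\frac W\eta\Big]\ge\frac{\phi N}5 .
$$

*(b) Let $\ell=\log(n/(\eta m))$. If $T\eta\varepsilon^2\le c(\gamma+\varepsilon)/\ell$ and $\varepsilon\le c/\ell$, the coalition can be taken to be static.*

The proof is in Appendix A.4. A group of drivers shows an excess report rate of $\varepsilon$. Most of them are stealing, but about an $\eta$ fraction are honest and are being framed. The framers time their false reports so that the public record says essentially nothing about which drivers are the victims.

Framing gradually exposes the framers, at a rate of about $\varepsilon^2/(\gamma+\varepsilon)$ per order with a victim. Each customer has only about $\eta T$ such orders, which gives the threshold. The number of orders per driver plays no role.

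Call $(\varepsilon,\eta)$ *attainable* if some policy has $\mathbb EF\le\varepsilon N$ and $\mathbb EW\le\eta N$ against every $\phi$-bounded coalition.

**Corollary 1.** *Fix $\phi\in(0,1/2]$. There are an absolute constant $C$ and a constant $c_1=c_1(\phi)>0$ such that the following holds in the random market, whenever $\varepsilon,\eta\le c_1$ and $m\ge1/(c_1\eta)$.*

- *If $T\eta\varepsilon^2\ge C(\gamma+\varepsilon)$, then $(\varepsilon,\eta)$ is attainable.*
- *If $T\eta\varepsilon^2\le c_1(\gamma+\varepsilon)$, then it is not.*

*Proof.* With the uniform prior and $T\eta\varepsilon^2\ge\gamma+\varepsilon$, Theorem 2 gives $\mathbb E[F/\varepsilon+W/\eta]\le29N$. Running the algorithm with $(\varepsilon/29,\eta/29)$ proves the first part. For the second, apply Theorem 3(a) to $(11\varepsilon/\phi,\,11\eta/\phi)$. Attainability would make the left side of its conclusion at most $2\phi N/11<\phi N/5$. ∎

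Taking $\varepsilon=\eta$ shows that, for fixed $\phi$, large $T$, and $m$ at least a large multiple of $\sqrt T$, the minimax value of $\mathbb E[F+W]$ is
$$
\Theta\big(n(\gamma^{1/3}T^{2/3}+\sqrt T)\big).
$$

## 4 A Polynomial-Time Algorithm

Algorithm 1 maintains exponentially many weights. Algorithm 2 replaces them by one matrix indexed by the $n+m$ agents. For an order between $i$ and $j$, define
$$
A_t=e_ie_i^\top+e_je_j^\top-\tfrac12\big(e_ie_j^\top+e_je_i^\top\big).
$$
This matrix is positive semidefinite, with nonzero eigenvalues $1/2$ and $3/2$. If $u$ is the indicator vector of a set $S$, then $u^\top A_tu=u_i+u_j-u_iu_j$. This equals $1$ if the order meets $S$ and $0$ otherwise.

> **Algorithm 2**
>
> **Input:** $\gamma,\varepsilon,\eta$. Put $M_1=2\,\mathrm{Id}$ and $\gamma''=\gamma(1+5\kappa)$.
>
> For each order $t$:
>
> 1. Let $x_t=\min\{1,\operatorname{tr}(A_tM_t^{-2})\}$. Guard the order if and only if $x_t>1-\eta$.
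> 2. Set $\zeta_t=-\kappa\varepsilon$ if it is guarded, and $\zeta_t=\kappa(r_t-\gamma'')$ otherwise.
> 3. Set $M_{t+1}=M_t-\zeta_tA_t$.

Each agent is now described by a vector, namely its column of $M_t^{-1}$. The decision depends on the lengths of the two vectors and on their inner product. The inner product is what lets the algorithm escape Theorem 1.

**Theorem 4 (Polynomial time).** *Algorithm 2 uses $O((n+m)^2)$ arithmetic operations per order. For every order sequence, every coalition strategy and every $\delta\in(0,1)$, it satisfies, with probability at least $1-\delta$,*
$$
\frac F\varepsilon+\frac W\eta\;\le\;4N_B+\frac{8(\gamma+\varepsilon)}{\eta^2\varepsilon^2}\Big(4(n+m)+\log\frac1\delta\Big).
$$
*The same inequality holds between expectations, without the $\delta$ term.*

The proof is in Appendix A.5. After rescaling the targets as in Corollary 1, $O((\gamma+\varepsilon)/(\varepsilon^2\eta^2))$ orders per customer suffice in polynomial time. For each fixed small $\eta$, this has the optimal dependence on $\varepsilon$ and $\gamma$.

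## 5 Concluding Remarks

Colluding agents can prevent a platform from ever learning who is responsible for missing orders. The platform can still drive fraud and friction to zero, provided that it acts on pairs. Up to constants depending on $\phi$, the required history is $(\gamma+\varepsilon)/(\varepsilon^2\eta)$ orders per customer.

Several limitations remain. We do not know whether the extra factor $1/\eta$ is necessary in polynomial time, or whether the logarithm in Theorem 3(b) can be removed. We assume that $\gamma$ is known and that guarding always works. The friction guarantee is an aggregate one and does not protect each individual victim. Finally, our constants are not optimized, and the bounds are not informative at a few dozen orders per customer. We have not tested the algorithms on data.

# Appendices

## A Proofs

### A.1 Standard Facts

Logarithms are natural. We use the following facts.

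- $e^y\le1+y+y^2$ for all $y\le1$.
- *Ville.* A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
- *Doob.* A martingale $X$ with $X_0=0$ satisfies $\mathbb E\max_{t\le N}|X_t|\le2(\mathbb EX_N^2)^{1/2}$.
- *Donsker–Varadhan.* If $X',Y'$ are independent copies of $X,Y$, then $\mathbb Eh(X,Y)\le I(X;Y)+\log\mathbb Ee^{h(X',Y')}$, where $I$ is mutual information.
- *Hoeffding [1963, Theorem 4].* The expectation of a convex function of a sample sum is no larger when sampling without replacement than with replacement.

The following observation handles coalitions that depend on the data.

**Claim 1.** *Let $\pi$ be a positive distribution on sets of agents. For each fixed set $S$, let $R(S)>0$ be a random variable with $\mathbb ER(S)\le1$. Put $Z=\sum_S\pi(S)R(S)$. Then every random set $B$ satisfies*
$$
\log R(B)\le\log(1/\pi(B))+\log Z .
$$
*Moreover, $\mathbb E\log Z\le0$ and $\mathbb P(Z>1/\delta)\le\delta$.*

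*Proof.* We have $\pi(B)R(B)\le Z$ and $\mathbb EZ\le1$. Apply Jensen's and Markov's inequalities. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\theta=\varepsilon/(4(\gamma+\varepsilon))$. Give customer $i$ the score $E_i=\prod(1+\theta(r_t-\gamma))$, with the product over her unguarded orders. Guard her orders once $E_i\ge1/\eta$.

Let $E_i^0$ be the same product with $\nu_t$ in place of $r_t$. It is a martingale with mean one, and it equals $E_i$ if $i\notin B$. Since $i_t$ is uniform and independent of the past, Markov's inequality gives $\mathbb EW\le\eta N$.

We always have $\log E_i\le1+\log(1/\eta)$. Each theft multiplies $E_i/E_i^0$ by at least $1+\theta\ge e^{\theta/2}$. Also $\mathbb E\log(1+\theta(\nu_t-\gamma))\ge-\theta^2\gamma$, since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Summing over customers,
$$
\tfrac\theta2\,\mathbb EF\le n(1+\log(1/\eta))+\theta^2\gamma N .
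$$
Hence $\mathbb EF\le 8n(\gamma+\varepsilon)(1+\log(1/\eta))/\varepsilon+\varepsilon N/2\le\varepsilon N$. ∎

*Proof of Theorem 1.* Use Example 1 with $|I|=|I'|=s=\lfloor\phi n\rfloor$ and $|J|=|J'|=d=\lfloor\phi m\rfloor$. Both coalitions are static and $\phi$-bounded, and they induce the same law of the platform's observations.

Fix a time and the current scores. Take $i\in I$, $i'\in I'$, $j\in J$ and $j'\in J'$. If $(i,j)$ and $(i',j')$ would both be guarded, then so would $(i,j')$ or $(i',j)$, according to which of $i,i'$ has the higher score. Summing over the $s^2d^2$ quadruples counts each pair $sd$ times. Therefore
$$
\#\{\text{unguarded pairs in }(I\times J)\cup(I'\times J')\}+\#\{\text{guarded pairs in }(I\times J')\cup(I'\times J)\}\ge sd .
$$
An order of the first kind is stolen with probability $1-\gamma\ge1/2$ under either coalition. An order of the second kind counts as friction under one of the two. Averaged over the two coalitions, each order therefore adds at least $sd/(2nm)\ge\phi^2/8$ to $\mathbb E[F+W]$. ∎

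### A.3 Proof of Theorem 2

On an unguarded order, write $g(r)$ and $f_t(r)$ for the two factors when the report indicator is $r$. With $\lambda=\kappa(1-p_t)/p_t\le\theta$, we have
$$
g(1)=1+\kappa,\qquad g(0)=1-\kappa\gamma',\qquad f_t(1)=1-\lambda,\qquad f_t(0)=1+\lambda\gamma' .
$$

**Claim 2.** *On a guarded order, $f_t\ge e^{\theta\varepsilon}$ and $g_t\ge e^{-3\kappa\varepsilon}$. On an unguarded order, $g(1)/g(0)\ge e^{\kappa/2}$ and, conditionally on the past,*
$$
\mathbb E\frac1{f_t(\nu_t)}\le1,\qquad\mathbb E\frac1{g(\nu_t)}\le e^{3\kappa\varepsilon}.
$$

*Proof.* On a guarded order $p_t<\eta\le1/4$, so
$$
f_t\ge1+2\kappa\varepsilon(1-\eta)/\eta\ge1+\tfrac32\theta\varepsilon\ge e^{\theta\varepsilon}.
$$
The bounds $1-2\kappa\varepsilon\ge e^{-3\kappa\varepsilon}$ and $g(1)/g(0)\ge1+\kappa\ge e^{\kappa/2}$ follow from $\kappa\le1/16$.

Next,
$$
\mathbb E\frac1{f_t(\nu_t)}=1+\lambda\Big[\frac\gamma{1-\lambda}-\frac{(1-\gamma)\gamma'}{1+\lambda\gamma'}\Big].
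$$
The bracket is nonpositive exactly when $\gamma\le\gamma'(1-\gamma-\lambda)$. This holds because $\lambda\le\theta$.

Finally,
$$
\mathbb E\frac1{g(\nu_t)}=1+\kappa\gamma\Big[\frac{1-\gamma}{1-\gamma-\theta-\kappa\gamma}-\frac1{1+\kappa}\Big].
$$
Since $\theta+\kappa\gamma\le17\theta/16$ and $1-\gamma-\theta-\kappa\gamma\ge31/64$, the first fraction is at most $1+3\theta$. The second is at least $1-\theta$. The expectation is thus at most $1+4\kappa\gamma\theta\le1+\kappa\varepsilon$. ∎

*Proof of Theorem 2.* For a fixed set $S$, define the following product over unguarded orders:
$$
R(S)=\prod_{t\text{ avoids }S}\frac1{f_t(\nu_t)}\;\prod_{t\text{ meets }S}\frac{e^{-3\kappa\varepsilon}}{g(\nu_t)} .
$$
Each factor has conditional mean at most one by Claim 2, whatever the coalition does. Hence $\mathbb ER(S)\le1$.

Now follow the mass of $B$. On an unguarded order, $r_t=\nu_t$ unless there is a theft. A theft occurs only on an order that meets $B$, and it replaces $g(0)$ by $g(1)$. Claim 2 gives
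$$
1\ge\pi_{N+1}(B)\ge\frac{\pi(B)}{R(B)}\exp\Big(\frac\kappa2F+\theta\varepsilon W-3\kappa\varepsilon N_B\Big).
$$
By Claim 1,
$$
\frac\kappa2F+\theta\varepsilon W\le3\kappa\varepsilon N_B+2\log\frac1{\pi(B)}+\log Z .
$$
Multiply by $2/(\kappa\varepsilon)=8(\gamma+\varepsilon)/(\eta\varepsilon^2)$. The left side becomes $F/\varepsilon+2W/\eta$. The bounds on $Z$ in Claim 1 give both statements. ∎

### A.4 Proof of Theorem 3

Put $\beta=\phi/100$, $c=\beta^2/16$ and $q=\gamma+\varepsilon\le1/2$. In part (a) set $\ell=1$. In part (b), $\ell\ge1$ already.

Fix a set $D$ of $d=\lfloor\phi m\rfloor$ drivers. Let $V\subseteq D$, the *victims*, be a uniformly random subset of size $v=\lceil\eta d\rceil$, and put $\eta'=v/d$. The hypotheses give $d\ge\phi m/2$ and $\eta\le\eta'\le2\eta\le1/10$.

A *$D$-order* is an order whose driver is in $D$, and a *$V$-order* is defined likewise. The expected number of $D$-orders is $N_D=Nd/m$. The expected number of $V$-orders of a given customer is $\mu=Tv/m\le\eta T$. With $\chi^2=\varepsilon^2/(q(1-q))\le2\varepsilon^2/q$, the hypotheses give
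$$
\mu\chi^2\le2c/\ell,\qquad\chi^2\le2c. \tag{1}
$$

#### A.4.1 The Coalition

We first ignore the limit on the number of customers in the coalition. Section A.4.3 restores it.

The drivers in $D\setminus V$ are strategic from the start. On each unguarded order that is not naturally lost, they steal with probability $\varepsilon/(1-\gamma)$. Each of their unguarded orders is therefore stolen with probability $\varepsilon$ and reported with probability $q$.

Each customer is recruited at the start, independently, with probability $2\beta$. Every customer $i$, recruited or not, carries a number $a_i$, initially $2\beta$, and starts out *active*. On an unguarded $V$-order of an active customer $i$, the following happens.

1. If $i$ is recruited and the order is not naturally lost, she reports it with probability $\varepsilon/((1-\gamma)a_i)$.
2. The number $1-a_i$ is multiplied by $\Lambda(r_t)$, where $\Lambda(1)=\gamma/q$ and $\Lambda(0)=(1-\gamma)/(1-q)$.
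3. If now $a_i<\beta$, the two parts of the theorem differ.
   - In part (a), if $i$ is not yet recruited, she is recruited with probability $(\beta-a_i)/(1-a_i)$. In either case $a_i$ is reset to $\beta$.
   - In part (b), $i$ *retires* and stops being active.

Customers commit no other thefts. Active customers have $a_i\ge\beta\ge2\varepsilon$, so the probability in step 1 is at most one. In part (b) the coalition is static.

The *public history* consists of the platform's random seed and its observations.

**Claim 3.** *Condition on $V$, the entire sequence of pairs, and the public history so far. The recruitment indicators are then independent, with means $a_i$. The next order, if it is an unguarded $D$-order, is reported with probability $q$. The only exception is a $V$-order of a retired customer, which is reported with probability $\gamma$.*

*Proof.* Use induction on time. The only outcomes that depend on the recruitment indicators are those of unguarded $V$-orders of active customers. Such an outcome depends on the indicator of its own customer alone. Its report probability is
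$$
\gamma+(1-\gamma)\,a_i\,\frac{\varepsilon}{(1-\gamma)a_i}=q .
$$
An unrecruited customer reports with probability $\gamma$, so step 2 is Bayes' rule. In part (a), step 3 raises the conditional probability of being recruited from $a_i$ to $\beta$. ∎

Each $a_i$ is a function of $V$ and the public history. The stated report probabilities therefore also hold without conditioning on future pairs. When the report probability is $q$, the factor $\Lambda(r_t)$ has mean $1$ and variance $\chi^2$.

#### A.4.2 The Coalition Is Small and the Victims Are Hidden

**Claim 4.** *Each customer is ever recruited with probability at most $3\beta$. The expected number of $V$-orders placed by customers who are ever recruited is at most $3\beta\eta'N_D$.*

*Proof.* In part (b), recruitment has probability $2\beta$ and is independent of the pairs, so both statements are immediate.

In part (a), condition on $V$ and the pairs, and let $k_i$ be the number of $V$-orders of customer $i$. Write $a_i=2\beta+X+P$, where $X$ collects the changes from step 2 and $P$ those from step 3. Then $X$ is a martingale with $\mathbb EX_N^2\le k_i\chi^2$.

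Just after the last reset, if there is one, $P=-\beta-X$. Hence $P_N\le\max_t|X_t|$. By Claim 3 and Doob's inequality, the conditional probability that $i$ is ever recruited is at most
$$
2\beta+\mathbb EP_N\le2\beta+2\chi\sqrt{k_i}.
$$
Since $k_i$ is binomial with mean $\mu$, we have $\mathbb E\sqrt{k_i}\le\sqrt\mu$ and
$$
\mathbb Ek_i^{3/2}\le(\mathbb Ek_i\,\mathbb Ek_i^2)^{1/2}\le\mu\sqrt{\mu+1}.
$$
By (1), $2\chi\sqrt{\mu+1}\le4\sqrt c=\beta$. Both statements follow, using $n\mu=\eta'N_D$. ∎

**Claim 5.** *The mutual information $\mathcal I$ between $V$ and the final public history is at most $v/100$.*

*Proof.* Let $Q$ be the law of the public history when unguarded $D$-orders are reported with probability $q$ and all other unguarded orders with probability $\gamma$. This law does not depend on $V$. In part (a), Claim 3 shows that the public history has law $Q$ given any $V$. Hence $\mathcal I=0$.

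In part (b), customer $i$ retires only if the product of her factors $\Lambda$ exceeds $(1-\beta)/(1-2\beta)\ge e^\beta$. Let $s=4\ell/\beta$. Then $s(\Lambda-1)\le2s\varepsilon\le8c/\beta\le1$, so
$$
\mathbb E\Lambda^s\le\mathbb Ee^{s(\Lambda-1)}\le1+s^2\chi^2 .
$$
Each order is a $V$-order of $i$ with conditional probability $\mu/N$. In one time step, the $s$-th power of her product therefore grows in expectation by a factor of at most $1+s^2\chi^2\mu/N$. By Ville's inequality and (1),
$$
\mathbb P(i\text{ retires})\le\exp(-s\beta+s^2\chi^2\mu)\le e^{-2\ell}.
$$

The quantity $\mathcal I$ is at most the expected Kullback–Leibler divergence from $Q$ of the law of the public history given $V$. By the chain rule and Claim 3, only $V$-orders of retired customers contribute to this divergence. Each contributes at most $D_{\mathrm{KL}}(\mathrm{Ber}(\gamma)\,\|\,\mathrm{Ber}(q))\le\chi^2$. Pairs are drawn independently of the past, so the expected number of such orders is at most $n\mu e^{-2\ell}$. Thus
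$$
\mathcal I\le n\mu\chi^2e^{-2\ell}\le2c\,ne^{-\ell}=2c\eta m\le\frac{4c}\phi\,v\le\frac v{100}. \qquad∎
$$

#### A.4.3 Putting It Together

Let $G$ and $U$ be the numbers of guarded and unguarded $D$-orders in the process above, so that $\mathbb E[G+U]=N_D$.

Let $G_t\subseteq D$ be the set of drivers $j$ for which the platform would guard $(i_t,j)$ at time $t$. This set is determined by $i_t$ and the earlier public history, so $I(V;G_t)\le\mathcal I$. For any fixed $H\subseteq D$, Hoeffding's comparison gives
$$
\mathbb Ee^{-|H\cap V|}\le\big(1-(1-e^{-1})\eta'\big)^{|H|}\le e^{-0.6\,\eta'|H|}.
$$
The Donsker–Varadhan inequality then yields
$$
\mathbb E|G_t\cap V|\ge0.6\,\eta'\,\mathbb E|G_t|-\mathcal I .
$$
The driver $j_t$ is uniform and independent of $(G_t,V)$. Divide by $m$, sum over $t$, and use Claim 5:
$$
\mathbb E[\#\text{ guarded }V\text{-orders}]\ge\eta'\,(0.6\,\mathbb EG-0.01N_D). \tag{2}
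$$

We now enforce the size limit. Let $\tau$ be the first time in $\{0,\dots,N\}$ whose recruitment step would bring the number of recruited customers above $\phi n$, with $\tau=\infty$ if there is none. The actual coalition follows the process through order $\tau$, omits that recruitment step, and does nothing afterwards. It is $\phi$-bounded, it is contained in the unrestricted coalition, and it is static in part (b).

By Claim 4 and Markov's inequality, $\rho:=\mathbb P(\tau\le N)\le3\beta/\phi=0.03$. Since pairs are independent of the past, the expected number of $D$-orders after $\tau$ is at most $\rho N_D$. The expected number of $V$-orders after $\tau$ is at most $\rho\eta'N_D$.

Up to time $\tau$, each unguarded order with a driver in $D\setminus V$ is stolen with conditional probability $\varepsilon$. Therefore
$$
\mathbb EF/\varepsilon\ge\mathbb EU-(\eta'+\rho)N_D .
$$
Up to time $\tau$, each guarded $V$-order of a customer who is never recruited counts as friction. By (2) and Claim 4,
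$$
\mathbb EW/\eta\ge\mathbb EW/\eta'\ge0.6\,\mathbb EG-(0.01+3\beta+\rho)N_D .
$$
Add these inequalities and use $\eta'\le0.1$, $3\beta\le0.015$ and $N_D\ge\phi N/2$:
$$
\mathbb E\Big[\frac F\varepsilon+\frac W\eta\Big]\ge(0.6-0.1-0.01-0.015-0.06)N_D\ge\frac{\phi N}5 . \qquad∎
$$

### A.5 Proof of Theorem 4

Note that $0\le\gamma''\le1/2$ and $|\zeta_t|\le\kappa\le1/16$.

**Claim 6.** *Every $M_t$ is positive definite, and*
$$
\operatorname{tr}M_{t+1}^{-1}\le\operatorname{tr}M_t^{-1}+(\zeta_t+2\zeta_t^2)\,x_t .
$$

*Proof.* Assume $M_t\succ0$ and write $\zeta=\zeta_t$. Factor $A_t=PP^\top$, where $P$ has two columns and operator norm $\sqrt{3/2}$. Put
$$
Y=M_t^{-1},\qquad y=\operatorname{tr}(A_tY^2)=\|YP\|_F^2,\qquad K=P^\top YP .
$$
Then $K\succeq0$ and $\|K\|\le\|P\|\,\|YP\|\le\sqrt{3y/2}$.

If $\zeta>0$, the order is unguarded, so $y=x_t\le1$ and $\zeta\|K\|<1$. Thus $\mathrm{Id}-\zeta K\succ0$ for either sign of $\zeta$, which implies $M_{t+1}\succ0$. The Woodbury identity reads
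$$
M_{t+1}^{-1}=Y+\zeta\,YP(\mathrm{Id}-\zeta K)^{-1}P^\top Y. \tag{3}
$$
Taking traces shows, for either sign of $\zeta$, that the change in trace is at most
$$
\frac{\zeta y}{1-\zeta\sqrt{3y/2}} .
$$
For $\zeta<0$ this expression is decreasing in $y$, so we may replace $y$ by $x_t\le y$. For $\zeta>0$ we already have $y=x_t$. Finally, $\zeta/(1-\zeta a)\le\zeta+2\zeta^2$ whenever $0\le a\le5/4$ and $|\zeta|\le1/16$. ∎

Formula (3) updates $M_t^{-1}$ in $O((n+m)^2)$ operations, and $x_t$ is computed from two of its columns. This proves the running time.

Let $b_t(S)\in\{0,1\}$ indicate that order $t$ meets $S$, and define
$$
\Delta_t(S)=\zeta_t\big(b_t(S)-x_t\big)-2\zeta_t^2x_t .
$$
If $u$ is the indicator vector of $S$, then
$$
\sum_t\zeta_tb_t(S)=u^\top(2\,\mathrm{Id}-M_{N+1})u\le2(n+m).
$$
Claim 6 and $\operatorname{tr}M_1^{-1}=(n+m)/2$ give $\sum_t(\zeta_t+2\zeta_t^2)x_t\ge-(n+m)/2$. Hence, for every $S$ and every outcome,
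$$
\sum_t\Delta_t(S)\le\tfrac52(n+m). \tag{4}
$$

On an unguarded order, let $\Delta_t^0(S)$ be the value that $\Delta_t(S)$ would take if $r_t$ were replaced by $\nu_t$.

**Claim 7.** *The following hold for every fixed set $S$.*

*(i) On a guarded order that avoids $S$, $\Delta_t(S)\ge\kappa\varepsilon/2$.*

*(ii) On a guarded order that meets $S$, $\Delta_t(S)\ge-2\kappa\eta\varepsilon$.*

*(iii) On a stolen order that meets $S$, $\Delta_t(S)\ge\Delta_t^0(S)+\kappa\eta/2$.*

*(iv) On an unguarded order, conditionally on the past, $\mathbb Ee^{-\Delta_t^0(S)}\le e^{2\kappa\eta\varepsilon\,b_t(S)}$.*

*Proof.* Write $x=x_t$ and $b=b_t(S)$.

On a guarded order, $x>1-\eta\ge3/4$. If $b=0$, then $\Delta_t=\kappa\varepsilon(1-2\kappa\varepsilon)x\ge\kappa\varepsilon/2$. If $b=1$, then $\Delta_t\ge-\kappa\varepsilon(\eta+2\kappa\varepsilon)\ge-2\kappa\eta\varepsilon$. This proves (i) and (ii).

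On an unguarded order, $x\le1-\eta$. For (iii),
$$
\Delta_t-\Delta_t^0=\kappa(1-x)-2\kappa^2x(1-2\gamma'')\ge\kappa\eta-2\kappa^2=\kappa\eta(1-2\theta)\ge\kappa\eta/2 .
$$

For (iv), let $\zeta=\kappa(\nu_t-\gamma'')$. Then $\mathbb E\zeta=-5\kappa^2\gamma$ and
$$
\mathbb E\zeta^2=\kappa^2\big(\gamma(1-\gamma)+25\kappa^2\gamma^2\big)\le\kappa^2\gamma .
$$
We have $|\Delta_t^0|\le1$. Using $(b-x)^2\le b+x$ and $8\zeta^2\le1$,
$$
(\Delta_t^0)^2\le2\zeta^2(b-x)^2+8\zeta^4x^2\le\zeta^2(2b+3x).
$$
Therefore
$$
\mathbb Ee^{-\Delta_t^0}\le1+5\kappa^2\gamma(b-x)+\kappa^2\gamma(2b+5x)=1+7\kappa^2\gamma b .
$$
Finally, $7\kappa^2\gamma=7\kappa\eta\,\theta\gamma\le2\kappa\eta\varepsilon$. ∎

*Proof of Theorem 4.* Define
$$
R(S)=\prod_{t\text{ unguarded}}\exp\big(-\Delta_t^0(S)-2\kappa\eta\varepsilon\,b_t(S)\big).
$$
By Claim 7(iv), $\mathbb ER(S)\le1$ for each fixed $S$. Parts (i)–(iii) hold for all sets and all outcomes, so they apply to $B$:
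$$
\sum_t\Delta_t(B)\ge\frac{\kappa\eta}2F+\frac{\kappa\varepsilon}2W-2\kappa\eta\varepsilon N_B-\log R(B).
$$
Combine this with (4), and apply Claim 1 with the uniform distribution on sets:
$$
\frac{\kappa\eta}2F+\frac{\kappa\varepsilon}2W\le2\kappa\eta\varepsilon N_B+\Big(\frac52+\log2\Big)(n+m)+\log Z .
$$
Multiply by $2/(\kappa\eta\varepsilon)=8(\gamma+\varepsilon)/(\eta^2\varepsilon^2)$. The bounds on $Z$ in Claim 1 give both statements of the theorem. ∎
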